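# HOW MANY SUBJECTS DOES A SEGMENT COUNT NEED? MINIMAX LIMITS FOR TREATMENT-BENEFIT TOPOLOGY IN ADAPTIVE TRIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of persistent segments in a treatment-benefit region has been proposed as a deployability diagnostic, with a guarantee inherited from uniform accuracy of the estimated effect. We ask how many subjects any method needs for this guarantee, even if it chooses whom to enroll. We consider Gaussian outcomes and an $s$-Hölder effect on the $d$-torus, $d\ge2$, with margin exponent $\alpha\in[0,1]$ at the two fixed thresholds defining the count. For sufficiently large class constants, we determine the minimax exponent for every $s$ and $\alpha$. Without a margin condition, tolerance $w$ costs order $w^{-2-d/s}\log(1/w)$, so adaptive enrollment cannot improve the existing rate. The logarithm, which is absent when $d=1$, is forced by a maze whose connectivity encodes parity. When $\alpha=1$ and $s\ge2$, the dimension in the exponent falls to $d-2$. Counting the segments is then polynomially cheaper than locating them, and with two covariates it has the parametric cost $w^{-2}$.

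## 1 INTRODUCTION

The conditional average treatment effect (CATE) determines who benefits from treatment, and the shape of its superlevel sets determines how many separate groups a policy must serve. Anonymous (2027) counts these groups with a persistent zeroth Betti number. Theorem 4 of that paper shows that, if the CATE is estimated with uniform error $w$, the estimated count lies between two true counts at thresholds displaced by $w$. For an $s$-Hölder CATE in $d$ dimensions, this takes order $w^{-2-d/s}\log(1/w)$ subjects in an ordinary randomized trial (Stone, 1982). We study how far this cost can be reduced.

One line of work estimates persistent homology from a design fixed in advance. Bubenik et al. (2010) transfer sup-norm bounds to persistence diagrams, and Henneuse (2024) proves that the resulting rate is minimax. These results concern the whole diagram and do not cover adaptive sampling.

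A second line of work samples adaptively near a decision boundary (Castro & Nowak, 2008; Minsker, 2012). Under a margin exponent $\alpha$, Locatelli et al. (2017) reduce $d$ to $d-\alpha\min(s,1)$, up to logarithms. Applying such a method at two thresholds gives the best earlier bound we know for the count. Li et al. (2020) target homology directly, but also sample along the entire boundary. For global optimization, Wang et al. (2018) obtain dimension $d-s\alpha$, up to logarithms, under an additional regularity assumption on near-optimal sets. A segment count also depends on saddles, and on how their states combine.

That last issue belongs to computation with noisy queries. The OR of $N$ noisy bits costs order $N$ queries, whereas their parity costs order $N\log N$ (Feige et al., 1994). Gu et al. (2025) prove a logarithmic overhead for graph connectivity when every pair of vertices may be an edge. A CATE surface permits only local connections, so we need a construction that fits in a grid and wastes only a constant fraction of its volume.

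**Our contribution.** We prove three results for adaptive trials with Gaussian outcomes on a torus of dimension $d\ge2$.

- The count needs an accurate CATE estimate only near critical points, and we give a sequential design that exploits this.
- For sufficiently large class constants, this design attains the minimax exponent for all $s>0$ and $\alpha\in[0,1]$.
- Its logarithmic factor is necessary for a wide range of parameters, even for deciding between one segment and two. The range includes $\alpha=0$, and all $s\le2$ with $s\alpha<d$.

Table 1 gives the results for $\alpha=0$ and $\alpha=1$, the two cases used in the segmentation results of Anonymous (2027).

## 2 SETUP

Covariates lie in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and the population distribution is the uniform measure $\mathrm{vol}$. In an *adaptive trial*, the covariate $X_l$ and treatment $A_l\in\{0,1\}$ of subject $l$ may depend on the earlier data and on external randomness. The outcome is

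$$Y_l=\mu_0(X_l)+A_l\tau(X_l)+\xi_l,$$

with independent $\xi_l\sim N(0,1)$. The baseline $\mu_0$ is unknown and measurable, with $|\mu_0|\le L$.

Fix a threshold $t$ and a persistence level $\lambda>0$, and put $t'=t+\lambda$. The class $\mathcal F$ consists of the CATEs satisfying two assumptions.

**Assumption 1** (Smoothness). *$\|\tau\|_s\le L$. With $\ell=\lceil s\rceil-1$, this norm bounds all partial derivatives of order at most $\ell$, and the $(s-\ell)$-Hölder constants of those of order $\ell$.*

**Assumption 2** (Margin condition). *$\mathrm{vol}\{|\tau-u|\le\epsilon\}\le M\epsilon^\alpha$ for all $\epsilon>0$ and $u\in\{t,t'\}$.*

Here $M\ge1$ and $\alpha\in[0,1]$, so $\alpha=0$ imposes no restriction. The class parameters are known.

**Remark 1.** Anonymous (2027) imposes the margin condition throughout an interval of thresholds. Our upper bounds hold under that stronger condition when the interval contains $t$ and $t'$. Our lower bounds are stated for $\mathcal F$. We do not assume tameness.

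**Notations.** Constants in $\lesssim$ and $\asymp$ may depend on $d,s,\alpha,L,M,t,\lambda$. All asymptotics are as $w\to0$.

## 3 FRAMEWORK

For continuous $f$ and $a<b$, let $\beta_f(a,b)$ be the number of components of $\{f>a\}$ that meet $\{f>b\}$. It is finite by uniform continuity. The persistent segment count is $\beta_\tau(t,t')$. An estimate $\widehat\beta$ has *tolerance* $w<\lambda/2$ if

$$\beta_\tau(t-w,t'+w)\le\widehat\beta\le\beta_\tau(t+w,t'-w).\tag{1}$$

This is the conclusion of Theorem 4 of Anonymous (2027). Let $n^*(w)$ be the smallest sample size at which some adaptive trial achieves (1) with probability at least $3/4$, for every $\tau\in\mathcal F$ and every admissible $\mu_0$.

### 3.1 Stability at Critical Points

A large error at a regular point moves the boundary of a segment without changing the count. The following proposition uses this to weaken the uniform accuracy requirement.

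**Proposition 1.** *Let $f,g\in C^1(\mathbb T^d)$, let $f_\theta=(1-\theta)f+\theta g$ for $\theta\in[0,1]$, and let $0<w<\lambda/2$. Suppose that $|f(x)-g(x)|<w$ whenever $x$ is a critical point of some $f_\theta$ and $f_\theta(x)$ is within $w$ of $\{t,t'\}$. Then*

$$\beta_f(t-w,t'+w)\le\beta_g(t,t')\le\beta_f(t+w,t'-w).$$

*The same holds for continuous $f,g$ if every point is regarded as critical.*

The proof is a version of the deformation argument of Morse theory. Chazal et al. (2018) use a related principle for close Morse functions. Here the critical points may be degenerate, and $f$ and $g$ may be far apart elsewhere.

### 3.2 Sequential Design

To fit a closed dyadic cube $Q$ of side $\rho$ at error level $\delta\le1/4$, enroll $\lceil\rho^{-2s}\log(1/\delta)\rceil$ subjects uniformly from $Q$ and assign treatment by a fair coin. Let $(p_j)$ be an orthonormal basis of the polynomials of degree at most $\ell$ under the uniform law on $Q$. Set $\widehat P_Q=\sum_j\hat c_jp_j$, where $\hat c_j$ is the sample mean of $2(2A-1)Yp_j(X)$. By Lemma 1 in the appendix, there is a constant $C_0$ such that, with probability at least $1-\delta$,

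$$\sup_Q|\widehat P_Q-\tau|\le C_0\rho^s,\qquad \sup_Q|\nabla\widehat P_Q-\nabla\tau|\le C_0\rho^{s-1}.\tag{2}$$

Here and below, gradient conditions are omitted when $s\le1$.

Put $\rho_k=2^{-k}$, and let $K\ge1$ be the first index with $3C_0\rho_K^s<w$. At stage 1, all cubes of side $\rho_1$ are active.

1. At stage $k\le K$, fit each of the $N_k$ active cubes with fresh subjects, at error level $2^{k-K}/(8N_k)$.
2. If $k<K$, activate the children of an active cube $Q$ when some $x\in Q$ satisfies
$$\operatorname{dist}(\widehat P_Q(x),\{t,t'\})\le5C_0\rho_k^s,\qquad|\nabla\widehat P_Q(x)|\le2C_0\rho_k^{s-1}.$$
3. After the last stage, let $\hat\tau$ be the first trigonometric polynomial with rational coefficients, in a fixed enumeration, that satisfies (2) in place of $\tau$, with constant $2C_0$, on every fitted cube. Report $\widehat\beta=\beta_{\hat\tau}(t,t')$, or zero if there is no such polynomial.

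Subdividing until a value test or a gradient test succeeds is familiar from noiseless meshing (Plantinga & Vegter, 2004). The design only restricts eligibility to cubes, whereas our lower bounds allow exact covariate values to be chosen.

## 4 THEORETICAL DEVELOPMENT

The results are governed by the effective dimension

$$D=d-\nu,\qquad \nu=\min_{r\in\{0,1,2\}}\{r+s(\alpha-r/2)_+\}.\tag{3}$$

Let $r_*$ be the smallest minimizer. If $s\le2$ or $\alpha\in\{0,1\}$, then simply $D=d-\alpha\min(s,2)$. Call $(s,\alpha)$ *flat* if $s>2$ and $\alpha\in[1/s,1/2)\cup[1/2+1/s,1)$. On these two intervals, $D$ equals $d-1$ and $d-2$, respectively. All proofs are in Appendix A.

### 4.1 Upper Bound

**Theorem 2.** *Let $d\ge2$. If $(s,\alpha)$ is not flat, then*

$$n^*(w)\lesssim w^{-2-D/s}\{1+D\log(1/w)\}.$$

*If it is flat, then $n^*(w)\le w^{-2-D/s-o(1)}$. Both bounds are attained by the design of Section 3.2, capped at the stated sample size.*

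The margin condition limits how many cubes can contain a nearly critical point with value near a threshold. About $w^{-D/s}$ cubes reach the last stage, and each costs about $w^{-2}$ subjects. The logarithm comes from a union bound over these cubes.

### 4.2 Lower Bound

**Theorem 3.** *Let $d\ge2$, and let $L,M$ be sufficiently large in terms of $d,s,\alpha,t,\lambda$. Then $n^*(w)\gtrsim w^{-2-D/s}$. If, in addition, $D>0$ and $d\ge r_*+2$, then*

$$n^*(w)\gtrsim w^{-2-D/s}\log(1/w).$$

*The latter bound holds even under the promise that the two sides of (1) coincide and equal 1 or 2.*

The hard surfaces have two peaks with a maze of nested rings between them. Four strands pass through each ring. A ring may contain one hidden switch, which rotates the strands by a quarter turn. The peaks belong to one segment exactly when the number of switches is even. A trial must therefore search every ring, with a small error probability in each.

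Reducing parity to connectedness goes back to Minsky & Papert (1969), and counting by rotation appears in the cylindrical branching programs of Hansen et al. (2006). What our construction adds is a number of switch positions proportional to the volume of the maze, each altering only eight edges.

**Corollary 4.** *Let $d\ge2$, and let $L,M$ be sufficiently large. Then $n^*(w)=w^{-2-D/s+o(1)}$ for all $s>0$ and $\alpha\in[0,1]$. If $(s,\alpha)$ is not flat, $D>0$ and $d\ge r_*+2$, then*

$$n^*(w)\asymp w^{-2-D/s}\log(1/w).$$

Table 1: Minimax sample size for sufficiently large $L,M$. The first row is Proposition 5(b).

| Margin | Dimension and smoothness | Order of $n^*(w)$ |
|---|---|---|
| $\alpha=0$ | $d=1$ | $w^{-2-1/s}$ |
| $\alpha=0$ | $d\ge2$ | $w^{-2-d/s}\log(1/w)$ |
| $\alpha=1$ | $d\ge2$, $s\le2$, $s<d$ | $w^{-1-d/s}\log(1/w)$ |
| $\alpha=1$ | $d=2$, $s\ge2$ | $w^{-2}$ |
| $\alpha=1$ | $d=3$, $s>2$ | $w^{-2-1/s}$, up to one logarithm |
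| $\alpha=1$ | $d\ge4$, $s>2$ | $w^{-2-(d-2)/s}\log(1/w)$ |

## 5 COMPARISON WITH OTHER TARGETS

The logarithm in Theorem 3 is caused by connectivity. Detecting that some segment exists does not incur it, and neither does counting in one dimension.

**Proposition 5.** *Let $\alpha=0$.*

*(a) For every $d$, an adaptive trial of size $O(w^{-2-d/s})$ distinguishes $\max\tau>t'+w$ from $\max\tau\le t'-w$ with probability at least $3/4$.*

*(b) If $d=1$ and $L,M$ are sufficiently large, then $n^*(w)\asymp w^{-2-1/s}$.*

The next bounds use standard constructions. We verify them on $\mathcal F$ so that all comparisons concern the same class.

**Proposition 6.** *Let $d\ge2$, let $L,M$ be sufficiently large, and require success probability $3/4$ throughout $\mathcal F$.*

*(a) An adaptive trial achieving $\|\hat\tau-\tau\|_\infty\le w$ needs $n\gtrsim w^{-2-d/s}$.*

*(b) An adaptive trial returning a set $\widehat S$ with $\{\tau>t+w\}\subset\widehat S\subset\{\tau>t-w\}$ needs $n\gtrsim w^{-2-(d-1)/s}$.*

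*(c) A trial with i.i.d. uniform covariates achieving (1) needs $n\gtrsim w^{-2-d/s}$.*

Thus, when $\alpha=1$ and $s>1$, counting is polynomially cheaper than estimating the CATE uniformly or locating the benefit region to the same tolerance. For $s\ge2$, the count has dimension $d-2$, while the region needs at least $d-1$ and the CATE needs $d$. Part (c) shows that enrolling from the general population does not achieve this saving.

## 6 DISCUSSION

How far the guarantee of Anonymous (2027) can be improved depends on the margin condition. Without it, and with at least two covariates, the plug-in count from an ordinary randomized trial is optimal up to constants among all adaptive trials. With it, targeted enrollment gives a polynomial improvement. This saving applies to the diagnostic only, since the superlevel sets of our $\hat\tau$ need not form an accurate treatment rule.

Two gaps remain below the level of the exponent. For flat pairs, our upper bound loses a factor $w^{-o(1)}$. When $d=r_*+1$, we have not determined whether the logarithm is necessary. We also do not treat covariate domains with boundary, estimated capacity thresholds, overlap trimming, or computational cost.

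## A PROOFS

### A.1 Proof of Results in Section 3

**Proof of Proposition 1.** If $U\subset U'\subset O'\subset O$ are open, every component of $O$ meeting $U$ contains a component of $O'$ meeting $U'$. For the first inequality, it therefore suffices to find a homeomorphism $\Phi$ such that

$$\{f>t'+w\}\subset\Phi^{-1}\{g>t'\}\subset\Phi^{-1}\{g>t\}\subset\{f>t-w\}.\tag{4}$$

On $\mathbb T^d\times[0,1]$, put

$$F(x,\theta)=f_\theta(x)-(t-w+\theta w),\qquad G(x,\theta)=f_\theta(x)-(t'+w-\theta w).$$

Their zero sets are compact and disjoint. We seek a smooth vector field $v(x,\theta)$ with

$$g-f-w+v\cdot\nabla f_\theta<0\ \text{ on }\{F=0\},\qquad g-f+w+v\cdot\nabla f_\theta>0\ \text{ on }\{G=0\}.$$

At a zero where $\nabla f_\theta=0$, the hypothesis shows that $v=0$ works. At any other zero, a suitable multiple of $\nabla f_\theta$ works. Each choice remains valid nearby, and the constraints are convex in $v$. A partition of unity thus gives a global field.

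The displayed expressions are the derivatives of $F$ and $G$ along solutions of $dx/d\theta=v(x,\theta)$. Hence $F$ can cross zero only downward, and $G$ only upward. The time-one map of this flow satisfies (4).

For the second inequality, exchange $f$ and $g$ and use the moving levels $t+\theta w$ and $t'-\theta w$. In the continuous case take $v=0$, so that only derivatives in $\theta$ are needed. □

**Lemma 1.** *There is $C_0=C_0(d,s,L)$ such that (2) holds with probability at least $1-\delta$.*

**Proof.** The variable $2(2A-1)Y$ has conditional mean $\tau(X)$ and bounded sub-Gaussian norm. The $p_j$ are bounded on $Q$, uniformly in $Q$. By Hoeffding's inequality, with probability at least $1-\delta$, the fit $\widehat P_Q$ is uniformly within $C\rho^s$ of the $L^2(Q)$ projection of $\tau$.

This projection is bounded in the sup norm and fixes the degree-$\ell$ Taylor polynomial $T_Q$ of $\tau$ at the center of $Q$. Since $|\tau-T_Q|\lesssim\rho^s$ on $Q$, we get $\sup_Q|\widehat P_Q-T_Q|\lesssim\rho^s$. Equivalence of norms on polynomials gives $\sup_Q|\nabla(\widehat P_Q-T_Q)|\lesssim\rho^{s-1}$. For $s>1$, Taylor's theorem gives the same bound for $\nabla(\tau-T_Q)$. □

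### A.2 Proof of Result in Section 4.1

We use Vitushkin's entropy bound (Yomdin & Comte, 2004, Chapter 3). A compact set $W\subset\mathbb R^d$ can be covered by $C_d\sum_{i=0}^dV_i(W)\epsilon^{-i}$ balls of radius $\epsilon$. Here $V_i(W)$ is the integral, over affine planes of dimension $d-i$, of the number of components of the section of $W$.

Suppose $W\subset[0,1]^d$ is defined by boundedly many polynomial inequalities of bounded degree. Its sections then have boundedly many components (Milnor, 1964). Consequently, for $d\ge2$, the number of dyadic $\epsilon$-cubes meeting $W$ is at most

$$C\{\epsilon^{2-d}+\epsilon^{1-d}\operatorname{sh}(W)+\epsilon^{-d}\mathrm{vol}(W)\},\tag{5}$$

where $\operatorname{sh}(W)$ is the supremum of the $(d-1)$-volumes of its orthogonal projections onto hyperplanes.

**Lemma 2.** *Let $d\ge2$, $\tau\in\mathcal F$ and $u\in\{t,t'\}$. Let $N(\rho)$ count the dyadic $\rho$-cubes meeting*

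$$Z_\rho=\{|\tau-u|\le6C_0\rho^s,\ |\nabla\tau|\le3C_0\rho^{s-1}\}.$$

*If $(s,\alpha)$ is not flat, then $N(\rho)\lesssim\rho^{-D}$. Otherwise $N(\rho)\lesssim\rho^{-D'}$ for each fixed $D'>D$.*

**Proof.** Taylor's theorem gives $|\tau-u|\lesssim\rho^{\min(s,2)}$ on every counted cube. Assumption 2 then yields $N(\rho)\rho^d\lesssim\rho^{\alpha\min(s,2)}$. This settles the cases $s\le2$ and $\alpha=1$.

Now let $s>2$ and $\alpha<1$. For a counted cube $Q$ and a large constant $C$, the set $Z_\rho\cap Q$ lies in

$$W_Q=\{x\in Q:|T_Q(x)-u|\le C\rho^s,\ |\nabla T_Q(x)|^2\le C^2\rho^{2s-2}\}.$$

Let $W_Q^\eta$ be its neighborhood of radius $\eta=\rho^{s/2}\le\rho$. There,

$$|\tau-u|\lesssim\rho^s+\rho^{s-1}\eta+\eta^2\lesssim\rho^s.$$

These neighborhoods have bounded overlap, so $\sum_Q\mathrm{vol}(W_Q^\eta)\lesssim\rho^{s\alpha}$. Fubini's theorem gives $2\eta\operatorname{sh}(W_Q)\le\mathrm{vol}(W_Q^\eta)$, and trivially $\operatorname{sh}(W_Q)\lesssim\rho^{d-1}$.

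For dyadic $\epsilon<1$ we have $Z_{\epsilon\rho}\subset Z_\rho$. Rescaling each $Q$, applying (5) and summing gives

$$N(\epsilon\rho)\lesssim\epsilon^{2-d}N(\rho)+\epsilon^{1-d}\min\{N(\rho),\rho^{1+s\alpha-s/2-d}\}+\epsilon^{-d}\rho^{s\alpha-d}.$$

Take $(j,b)=(1,s\alpha)$ if $\alpha<1/2$, and $(j,b)=(2,1+s\alpha-s/2)$ otherwise. In both cases $\nu=\min(j,b)$ and

$$N(\epsilon\rho)\le C\epsilon^{j-d}N(\rho)+C\epsilon^{-d}\rho^{b-d}.$$

Let $\nu'\le b$ and $\nu'<j$, and fix $\epsilon$ with $C\epsilon^{j-\nu'}\le1/2$. Then $a(\rho)=N(\rho)\rho^{d-\nu'}$ satisfies $a(\epsilon\rho)\le a(\rho)/2+C\epsilon^{-\nu'}$, so it is bounded. If $(s,\alpha)$ is not flat, then $b<j$ and we may take $\nu'=\nu$. Otherwise every $\nu'<\nu$ is allowed. □

**Proof of Theorem 2.** By a union bound, conditionally at each stage, (2) holds on all fitted cubes with probability at least $1-\sum_{k\le K}2^{k-K}/8\ge3/4$. Work on this event.

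*Correctness.* Trigonometric polynomials with rational coefficients are dense in $C^0$ and in $C^1$, so $\hat\tau$ exists. Every convex combination $f_\theta$ of $\tau$ and $\hat\tau$ satisfies (2) with constant $2C_0$.

Let $x$ be a critical point of $f_\theta$ with value within $w$ of $\{t,t'\}$. For $s\le1$, regard every point as critical. Since $w\le3C_0\rho_k^s$ for $k<K$, every active cube containing $x$ is subdivided at those stages. Thus $x$ lies in an active cube at stage $K$, and $|\hat\tau(x)-\tau(x)|\le3C_0\rho_K^s<w$. Proposition 1 gives (1).

*Sample size.* Every cube subdivided at stage $k$ meets $Z_{\rho_k}$ for one of the two thresholds. Hence $N_k\lesssim\rho_k^{-D'}$, where $D'=D$ in the non-flat case and $D'>D$ is arbitrary otherwise. The total enrollment is at most a constant times

$$\sum_{k\le K}\rho_k^{-2s-D'}(1+D'k+K-k)\lesssim\rho_K^{-2s-D'}(1+D'K).$$

Finally, $\rho_K\asymp w^{1/s}$. Capping the trial at this size has no effect on the event considered. □

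### A.3 Proof of Results in Section 4.2

Take $\mu_0=0$ and let $w$ be small. A *$(J,m)$-family* consists of the surfaces

$$\tau_z=f+\sum_{j:z_j\ne0}\psi_{jz_j},\qquad z\in\{0,1,\dots,m\}^J,$$

where the $Jm$ functions $\psi_{ji}$ are nonzero on pairwise disjoint sets and satisfy $|\psi_{ji}|\le\Delta:=6w$. Write $|z|$ for the number of nonzero entries of $z$.

**Lemma 3.** *Suppose an adaptive trial of size $n$ finds the parity of $|z|$ with probability at least $3/4$ for every $z$. If $J=1$, then $n\Delta^2\ge m$. If $J$ exceeds a universal constant $J_0$, then $n\Delta^2\ge Jm(\log J)/6$.*

**Proof.** Put

$$S_{ji}=\sum_{l\le n}A_l\psi_{ji}(X_l)\{Y_l-A_lf(X_l)\},\qquad V_{ji}=\sum_{l\le n}A_l\psi_{ji}(X_l)^2.$$

Disjointness gives $\sum_{j,i}V_{ji}\le n\Delta^2$. It also shows that, for any adaptive design, the likelihood ratio of $z$ against $0$ is $\prod_{j:z_j\ne0}\exp(S_{jz_j}-V_{jz_j}/2)$.

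If $J=1$, the laws under $0$ and $i$ have total variation distance at least $1/2$ and Kullback–Leibler divergence $\mathbb E_0V_{1i}/2$. Pinsker's inequality gives

$$\mathbb E_0V_{1i}\ge1.\tag{6}$$

Summing over $i$ proves the first claim.

For the second, draw the $z_j$ independently, equal to zero with probability $1/2$ and otherwise uniform. They remain independent under the posterior, and the posterior odds of $z_j\ne0$ are

$$\Lambda_j=\frac1m\sum_ie^{S_{ji}-V_{ji}/2}.$$

The best probability of finding the parity is therefore

$$\frac12+\frac12\mathbb E\prod_j\frac{|1-\Lambda_j|}{1+\Lambda_j}\le\frac12+\frac12\mathbb Ee^{-T},\qquad T=\sum_j\min(\Lambda_j,\Lambda_j^{-1}).$$

Define $\Lambda_j'=m^{-1}\sum_ie^{-S_{ji}-V_{ji}/2}$ and $\bar V_j=m^{-1}\sum_iV_{ji}$. The Cauchy–Schwarz and Jensen inequalities give

$$\Lambda_j\Lambda_j'\ge\Big(\frac1m\sum_ie^{-V_{ji}/2}\Big)^2\ge e^{-\bar V_j}.$$

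Hence $\min(\Lambda_j,\Lambda_j^{-1})\ge e^{-\bar V_j}/(\Lambda_j+\Lambda_j')$.

Let $I=\{j:z_j=0\}$, and let $U$ be the average of $\Lambda_j+\Lambda_j'$ over $I$. Given $z$ and $j\in I$, we have $S_{ji}=\sum_lA_l\psi_{ji}(X_l)\xi_l$. Thus $\Lambda_j$ and $\Lambda_j'$ are averages of exponential martingales of mean one, and Markov's inequality bounds the probability of $U>10$ by $1/5$.

For large $J$, with probability at least $3/4$ we therefore have $|I|\ge J/3$ and $U\le10$. On this event, two applications of the arithmetic–geometric mean inequality yield

$$T\ge\frac{|I|}{U}\exp\Big(-\frac1{|I|}\sum_{j\in I}\bar V_j\Big)\ge\frac J{30}\exp\Big(-\frac{3n\Delta^2}{Jm}\Big).$$

If $n\Delta^2<Jm(\log J)/6$, then $\mathbb Ee^{-T}\le1/4+e^{-\sqrt J/30}<1/2$ for large $J$. This contradicts the assumed success probability. □

We will construct families with two properties, with constants independent of $w,L,M$.

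- **(H1)** $\|\tau_z\|_s\lesssim1$ for all $z$, and $\mathrm{vol}\{|f-u|\le\epsilon\}\lesssim\epsilon^\alpha$ for $u\in\{t,t'\}$ and $\epsilon\ge w$.
- **(H2)** For every $z$, $\beta_{\tau_z}(t-2w,t'+2w)=\beta_{\tau_z}(t+2w,t'-2w)$, and this value determines the parity of $|z|$.

A common shift supplies the margin condition at scales below $w$.

**Lemma 4.** *Under (H1), and for sufficiently large $L,M$, there is $c\in[-w,w]$ with $\tau_z-c\in\mathcal F$ for all $z$. If also (H2) holds, and $J=1$ or $J>J_0$, then $n^*(w)\gtrsim w^{-2}Jm\log(2J)$.*

**Proof.** For $\epsilon\ge w$ and $|c|\le w$, we have $\{|\tau_z-c-u|\le\epsilon\}\subset\{|f-u|\le8\epsilon\}$. So only $\epsilon<w$ needs attention.

Put $\bar f=f+\sum_{j,i}\psi_{ji}$, so that $\tau_z(x)\in\{f(x),\bar f(x)\}$. For uniform $X$, add the laws of $f(X)-u$ and $\bar f(X)-u$ over $u\in\{t,t'\}$, and let $\pi$ be the restriction of this sum to $[-2w,2w]$. Its mass $|\pi|$ is $O(w^\alpha)$.

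By the Hardy–Littlewood maximal inequality, the set of $c$ such that $\pi([c-\epsilon,c+\epsilon])>6|\pi|\epsilon/w$ for some $\epsilon>0$ has length at most $w$. Choose $c\in[-w,w]$ outside it. Then, for all $z$ and $\epsilon<w$,

$$\mathrm{vol}\{|\tau_z-c-u|\le\epsilon\}\lesssim w^{\alpha-1}\epsilon\le\epsilon^\alpha.$$

Finally, $\beta_f(a,b)$ is nondecreasing in $a$ and nonincreasing in $b$. Under (H2), both sides of (1) for $\tau_z-c$ therefore equal the value in (H2). Apply Lemma 3 to the shifted family. □

**Lemma 5** (The maze). *Let $p\ge2$, let $m$ be odd, and put $J=m^{p-1}$. There are subgraphs $H_z$ of the lattice $\mathbb Z^p\cap[-5m,5m]^p$, indexed by $z\in\{0,\dots,m\}^J$, with the following properties.*

*(a) $H_z$ is obtained from $H_0$ by toggling a set $E_{jz_j}$ of eight edges for each $j$ with $z_j\ne0$. Distinct sets $E_{ji}$ share no vertex.*

*(b) The vertices $\pm5me_1$ are connected in $H_z$ if and only if $|z|$ is even.*

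**Proof.** *One ring.* Let $\sigma(x,y)=(-y,x)$ and $a\ge2m$. Consider the following two lattice paths, specified by their corners:

$$\begin{aligned}\text{rail:}&\quad(a,0)\to(a,2m)\to(a+1,2m)\to(a+1,0)\to(a+3,0),\\ \text{spur:}&\quad(a+2,1)\to(a+2,a+2)\to(0,a+2).\end{aligned}$$

The ring is the union of their images under $\sigma^q$, $q\in\mathbb Z/4$. These eight paths are disjoint, except that each spur ends on the next rail, since $(0,a+2)=\sigma(a+2,0)$. So the ring has four components. Component $q$ joins the inner port $\sigma^q(a,0)$ to the outer port $\sigma^q(a+3,0)$.

Switch $i\in\{1,\dots,m\}$ deletes the edge from $(a+1,2i)$ to $(a+1,2i-1)$ and adds the edge from $(a+1,2i)$ to $(a+2,2i)$, in all four rotations. This cuts each rail and diverts its inner part onto the spur. There are still four components, but inner port $q$ is now joined to outer port $q+1$. Different switches share no vertex.

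*Assembly.* A layer consists of the $m$ nested rings with $a=2m,2m+3,\dots,5m-3$. Consecutive rings share exactly their four ports.

Place a layer in each plane $\mathbb Z^2\times\{y\}$, for $y\in\{0,\dots,m-1\}^{p-2}$. Order the layers along a lattice Hamiltonian path starting at $y=0$. Join consecutive layers by four unit edges, alternately at their innermost and outermost ports, starting with the innermost. The number of layers is odd, so the innermost ports of the last layer are free. Join two of them, $(\pm2m,0)$, by a straight segment in that layer.

There are $J$ rings in series, and $z_j$ selects the switch in ring $j$, if any. Each switched ring shifts the four strands by $\pm1$ modulo 4. The strands from $\pm5me_1$ start at ports $\{0,2\}$. If $|z|$ is even, they end at ports $\{0,2\}$, which are joined. Otherwise they end at ports $\{1,3\}$, which are dead ends. □

**Proof of Theorem 3.** Put $r=r_*$, $p=d-r$ and $\gamma=(\alpha-r/2)_+$. Then $D=p-s\gamma\ge0$.

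**Reduction to dimension $p$.** We claim that it suffices to construct families on $\mathbb T^p$, bounded above by $t+3\lambda$, that satisfy (H1) with exponent $\gamma$, and (H2). There is nothing to show if $r=0$. If $r\ge1$, replace $\tau_z(x)$ by

$$\tau_z(x)-q(y),\qquad q(y)=6\lambda\sum_{i\le r}\sin^2(\pi y_i),\quad y\in\mathbb T^r.$$

The perturbations remain disjoint. In each superlevel set, $(x,y)$ is joined to $(x,0)$ by a path along which $q$ decreases, and the projection $(x,y)\mapsto(x,0)$ maps the set into itself. All counts are therefore unchanged.

For the margin bound we may assume $w\le\epsilon\le\lambda$, so that only $q\le4\lambda$ matters. On $(0,4\lambda]$, the law of $q$ has density $O(v^{r/2-1})$ at $v$. If $r=2$, this gives the bound $O(\epsilon)$.

If $r=1$, then $\gamma<1/2$. Indeed, at $\alpha=1$ the middle term in (3) is the average of the other two, so $r_*\ne1$. Given $x$, the measure of $\{y:|f(x)-q(y)-u|\le\epsilon\}$ is $O(\epsilon\max\{|f(x)-u|,\epsilon\}^{-1/2})$. Summing over dyadic ranges of $|f-u|$ bounds the volume by a constant times

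$$\sum_{j\ge0}\epsilon(2^j\epsilon)^{\gamma-1/2}\lesssim\epsilon^{\gamma+1/2}\lesssim\epsilon^\alpha.$$

This proves the claim.

**A cutoff.** Let $p\ge1$, and identify $\mathbb T^p$ with $[-1/2,1/2)^p$. Put $R=c_1w^{\gamma/p}$ and $h=c_1w^{1/s}$, for a small constant $c_1\le1/16$. Then $(R/h)^p=w^{-D/s}$.

Fix a smooth $\chi:\mathbb R^p\to[0,1]$ equal to 0 for $|x|\le1$ and to 1 for $|x|\ge2$. Write $g_R(x)=\chi(x/R)g(x)$. Suppose $g$ is smooth away from zero, with derivatives of each order $j$ bounded by $C_j|x|^{s-j}$. Then $g_R$ satisfies bounds of the same form, uniformly in $R$, and hence $\|g_R\|_s\lesssim1$. To check the Hölder condition, use the bound of order $\ell+1$ when $|x-y|\le|x|/2$, and the bound of order $\ell$ otherwise.

**The polynomial bound.** If $p=0$, take the constants $f=t'-3w$ and $\psi_{11}=6w$.

If $p\ge1$, choose $\omega:\mathbb T^p\to[0,\lambda/2]$ equal to $\lambda|x|^s/2$ for $|x|\le1/4$, and smooth and positive away from zero. Put $f=t'-3w-\omega_R$. Let the $\psi_{1i}$ be $m\asymp w^{-D/s}$ disjoint smooth bumps of height $6w$ and radius $h$ inside $\{|x|\le R\}$.

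We have $f\ge t+\lambda/4$. For $w\le\epsilon\le1$,

$$\mathrm{vol}\{|f-t'|\le\epsilon\}\lesssim R^p+\epsilon^{p/s}\lesssim\epsilon^\gamma,$$

so (H1) holds. Both counts in (H2) are 0 without a bump and 1 with a bump. Lemma 4 gives $n^*(w)\gtrsim w^{-2-D/s}$.

**The background for the maze.** Now assume $p\ge2$ and $D>0$. Let $\vartheta$ be the angle between $x$ and $e_1$, and put

$$B(x)=\kappa|x|^s(\cos2\vartheta-16|x|^2),\qquad|x|\le1/3.$$

Extend $B$ smoothly to the rest of the torus with negative values, and choose $\kappa$ so that $\max B=2\lambda$.

Rotating $x$ toward the first axis increases $B$, and $B$ is unimodal on each half of that axis within $|x|\le1/3$. Hence, for $0\le b<2\lambda$, the set $\{B>b\}$ has exactly two components. One lies in each half-space $\pm x_1>0$, and each contains a maximizer $x_\pm$ on the axis, with $|x_\pm|<1/4$. Choose $c_1$ so that $|B|\le\lambda/4$ on $\{|x|\le2R\}$.

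The gradient of $B$ does not vanish on $\{B=\lambda\}$ or on $\{B=0\}\setminus\{0\}$. On a sphere of radius $\rho\le1/8$, the fraction of points with $|B|\le\epsilon$ is at most a constant times $\min(1,\epsilon\rho^{-s})\le(\epsilon\rho^{-s})^\gamma$. For $b\in\{0,\lambda\}$ and $\epsilon\le1$, it follows that

$$\mathrm{vol}\{|B-b|\le\epsilon\}\lesssim\epsilon+\epsilon^\gamma\int_0^{1/8}\rho^{D-1}\,d\rho\lesssim\epsilon^\gamma.\tag{7}$$

**Inserting the maze.** Let $m$ be the largest odd integer with $6\sqrt p\,mh\le R$. Then $J=m^{p-1}$ satisfies

$$Jm\asymp w^{-D/s},\qquad\log J\asymp\log(1/w).$$

Take the graphs of Lemma 5. Attach two leads running along the first axis, from $\pm5me_1$ out to the last lattice points of norm less than $1/(4h)$. Keep the name $H_z$. The scaled leads pass through $x_\pm$, and $B_R\ge0$ on $hH_z$.

For each lattice edge $e$, let $\chi_e$ be a congruent copy of a fixed smooth function with values in $[0,1]$, equal to 1 on $e$ and to 0 outside its open $1/4$-neighborhood. Define

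$$\phi_z=1-2\prod_{e\in H_z}(1-\chi_e),\qquad\tau_z(x)=t+B_R(x)+3w\,\phi_z(x/h).$$

Vertex-disjoint lattice edges are at distance at least one. By Lemma 5(a), these surfaces therefore form a $(J,m)$-family with $f=\tau_0$. They are bounded above by $t+3\lambda$.

*Verification of (H1).* Only boundedly many factors differ from one near any point. So the derivatives of $\phi_z$ of each order are bounded, and $\|\tau_z\|_s\lesssim1+wh^{-s}\lesssim1$. For $\epsilon\ge w$,

$$\{|f-u|\le\epsilon\}\subset\{|x|\le2R\}\cup\{|B-(u-t)|\le4\epsilon\}.$$

This set has volume $O(\epsilon^\gamma)$ by (7).

*Verification of (H2).* For $w<\lambda/10$, and for any choice of signs,

$$\{x_+,x_-\}\subset\{\tau_z>t'\pm2w\}\subset\{B>\lambda/2\}\subset\{\tau_z>t\pm2w\}.$$

Each count in (H2) is thus 1 if $x_+$ and $x_-$ are connected at its lower threshold, and 2 otherwise.

If $|z|$ is even, the two points are joined in $hH_z$, where $\tau_z\ge t+3w$. Both counts are 1.

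Suppose $|z|$ is odd, and let $\mathcal N$ be the open $h/4$-neighborhood of $hH_z$. Outside $\mathcal N$ we have $\phi_z(x/h)=-1$, so

$$\{\tau_z>t-2w\}\subset\mathcal N\cup\{B>0,\ |x|>R\}.$$

Let $O_+$ be the union of $\{B>0,|x|>R,x_1>0\}$ with the $h/4$-neighborhood of the component of $hH_z$ containing $x_+$. Let $O_-$ be the union of $\{B>0,|x|>R,x_1<0\}$ with the neighborhoods of all other components.

Different components have disjoint neighborhoods. Outside $\{|x|\le R\}$, only the two leads contribute to $\mathcal N$, and their neighborhoods lie in opposite half-spaces. By Lemma 5(b), the leads belong to different components. Hence $O_+$ and $O_-$ are disjoint open sets that cover the superlevel set and separate $x_+$ from $x_-$. Both counts are 2.

Lemma 4 now gives $n^*(w)\gtrsim w^{-2-D/s}\log(1/w)$, under the stated promise. □

Corollary 4 follows by combining Theorems 2 and 3.

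### A.4 Proof of Results in Section 5

**Proof of Proposition 5.** (a) Partition the torus into $N\asymp w^{-d/s}$ dyadic cubes of side $\rho$ with $C_0\rho^s<w$. Treat each cube as a Bernoulli arm. A pull computes a fresh fit with $\delta=1/8$, at cost $O(w^{-2})$, and records whether $\max_Q\widehat P_Q>t'$. Under the first alternative, some arm has mean at least $7/8$. Under the second, all arms have mean at most $1/8$.

Median elimination (Even-Dar et al., 2006) finds an arm whose mean is within $\epsilon$ of the best, with probability $1-\delta'$, in $O(N\epsilon^{-2}\log(1/\delta'))$ pulls. Apply it with $\epsilon=1/8$, then take a majority vote of further pulls of the selected arm. This achieves any fixed error probability with $O(Nw^{-2})$ subjects.

(b) The lower bound follows from the bump family in Appendix A.3, with $p=1$ and $\gamma=0$.

For the upper bound, divide the circle into a bounded number of closed dyadic arcs on which $\tau$ oscillates by at most $\lambda/2$. Apply the test in (a), and its analogue for minima, to every arc. With probability at least $3/4$, this labels the arcs so that:

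- high arcs have $\max\tau>t'-w$, and all others have $\max\tau\le t'+w$;
- low arcs have $\min\tau\le t+w$, and all others have $\min\tau>t-w$.

For $w<\lambda/4$, no arc is both high and low. Report the number of maximal cyclic runs of non-low arcs that contain a high arc.

Every point with $\tau>t'+w$ lies in a counted run, and each run is a connected subset of $\{\tau>t-w\}$. This gives the left inequality in (1). Each counted run contains a point with $\tau>t'-w$, and distinct runs are separated in both directions by points with $\tau\le t+w$. This gives the right inequality. □

**Proof of Proposition 6.** In each part, use a $(1,m)$-family of smooth bumps of height $6w$ and radius $h=w^{1/s}$. Each base function below satisfies (H1) with exponent one, so Lemma 4 shifts the family into $\mathcal F$.

(a) Take $f=t-\lambda$ and $m\asymp h^{-d}$ bumps. A uniformly $w$-accurate estimate reveals whether a bump is present. Apply Lemma 3.

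(b) Take $f=t-3w+(\lambda/2)\sin(2\pi x_1)$ and $m\asymp h^{1-d}$ bumps centered on $\{x_1=0\}$. A valid $\widehat S$ contains a bump center exactly when a bump is present. Apply Lemma 3.

(c) Take $f=t'-3w-(\lambda/4)(\sin^2\pi x_1+\sin^2\pi x_2)$ and one bump at the origin. Then (H2) holds with counts 0 and 1. For i.i.d. uniform covariates, (6) gives $1\le n\|\psi_{11}\|_2^2\lesssim nw^2h^d$. □
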